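# MESH INDEPENDENCE OF NEWTON CONTINUATION IN OPTIMAL CONTROL WITH FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of linear systems needed to solve the Euler discretization of a nonlinear control problem with finitely many first-order state constraints and no control constraints. The hypotheses are smoothness, independence of the active constraints, and a coercivity condition. We show that an exponential penalty method, started near the solution and its multiplier and taking one Newton step for each value of its parameters, reaches accuracy $\tau$ in the maximum norm in $O(\log^2(1/\tau))$ steps. Neither the constant nor the size of the starting neighborhood depends on the mesh. Strict complementarity is not assumed, and the contact sets may have infinitely many components. The proof rests on a maximum norm estimate for the linearized problem that is uniform in the penalty weights. The analysis also shows that the Euler multipliers converge with order one in total variation.

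## 1. Introduction

A direct method for an optimal control problem first discretizes the problem and then solves the resulting nonlinear program. For first-order state constraints, the first stage is well understood. Dontchev and Hager [13] proved that the Euler scheme with mesh size $h=1/N$ has error $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$, whatever the structure of the contact set. Bonnans and Festa [6] obtained $O(h)$ in $L^\infty$, under a strong second-order condition, or under a weaker one for a scalar constraint with hypotheses on the junction points. These estimates concern an exact solution of a program whose number of inequalities grows like $N$.

This paper treats the second stage, under hypotheses implied by those of [13]. We give a Newton continuation method in which each step is a linear-quadratic problem *without* inequality constraints, and hence costs one Riccati sweep. If it is started in a fixed neighborhood of the solution, with a multiplier guess of bounded density, its error after $l$ steps is at most $Ce^{-c\sqrt l}$, with $C$ and $c$ independent of the mesh. Thus $O(\log^2N)$ linear solves give the continuous solution to within $O(h)$. The problem may be nonconvex, and several constraints may be active at once, with vanishing multipliers and on sets of Cantor type. For linear dynamics, a convex quadratic cost, and convex constraints, no initial guess is needed.

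Mesh independence of Newton's method for smooth equations is a classical principle [2]. It was extended to variational inequalities in [14], and the Lagrange–Newton method for state constraints was analyzed in [3]. In those two papers each step is itself a problem with inequality constraints. For methods whose steps are linear systems, there are mesh independent results for *control* constraints, both for semismooth Newton methods [19] and for interior point methods [28].

Pure state constraints have been studied mainly for partial differential equations, and through regularization. Moreau–Yosida path following is developed in [17], mesh independence for a fixed Lavrentiev parameter is proved in [18], and a barrier method is shown to converge in function space in [24]. Complexity estimates for barrier methods in function space appear in [4] and [21]. The growth of primal-dual active set iteration counts under mesh refinement is examined in [23].

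When the discrete problem is a convex quadratic program, interior point theory gives $O(\sqrt N\log(1/\tau))$ iterations, and each costs $O(N)$ operations [29]. Vladu [27] lowered the exponent of $N$ to $1/3$ for bound constrained problems with an M-matrix. For long-step methods on general linear programs, $1/3$ is a lower bound [25]. Linear programs of small treewidth can be solved in nearly linear time [12], by making the iterations cheaper rather than fewer. We know of no earlier bound on the number of Newton steps for the problems of [13] that is both independent of the mesh and polylogarithmic in the accuracy.

The exponential penalty is an old device; see [11] and [26]. With parameter $\varepsilon$, its second derivative changes by a bounded factor when the state moves by $O(\varepsilon)$ in the maximum norm, a property exploited in [5] and [10]. We therefore need to know that a uniformly small displacement of the constraints causes a uniformly small displacement of the linearized state, however large and irregular the penalty weights are. For a scalar obstacle problem this is the maximum principle, whose dual form is the $L^1$ estimate of Brezis and Strauss [9]. Coupled constraints obey no comparison principle. We replace the sign function of the scalar proof by the subgradient of a suitable support function. The underlying set is of the kind used for the Skorokhod problem in [15] and [20], and its existence is a form of the boundedness of successive projections onto hyperplanes [1]. From [13] we take the transformed multipliers and the idea of proving regularity in discrete time.

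Section 2 describes the method and states the results. Section 3 proves an abstract $L^1$ inequality, and Section 4 collects preliminaries. The linearized problem is studied in Section 5, the deviation from linearity in Section 6, and the penalized solutions in Section 7. Sections 8 and 9 prove the main results, and Section 10 contains two examples.

## 2. The problem and its solution by continuation

The control problem is

$$
\text{minimize }\int_0^1\varphi(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x_{\rm in},\quad g(x(t))\le0\ \text{ on }[0,1],\tag{1}
$$

where $x(t)\in\mathbf R^n$, $u\in L^\infty([0,1];\mathbf R^m)$, and $g$ takes values in $\mathbf R^k$. Time dependent data are covered by adjoining $t$ to the state. Vectors are columns, $|\cdot|$ is the Euclidean norm, and $H(x,u,p)=\varphi(x,u)+p^{\mathsf T}f(x,u)$.

**Smoothness.** *There is a local solution $(x^*,u^*)$ of (1) with $u^*$ Lipschitz continuous, and $\varphi$, $f$, $g$ have Lipschitz second derivatives near this trajectory. There are a Lipschitz function $p^*$ and a nonnegative $\mathbf R^k$-valued measure $\lambda^*$, consisting of a bounded density $\mu^*$ and possibly an atom at $t=1$, such that $w^*=(x^*,u^*,p^*)$ satisfies*

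$$
\begin{gathered}
-\dot p^*=\nabla_xH(w^*)+\nabla g(x^*)^{\mathsf T}\mu^*,\qquad p^*(1)=\nabla g(x^*(1))^{\mathsf T}\lambda^*(\{1\}),\\
\nabla_uH(w^*)=0,\qquad \int g(x^*)^{\mathsf T}d\lambda^*=0 .
\end{gathered}\tag{2}
$$

Let $A(t)$, $B(t)$, $K(t)$, $M(t)$, $R(t)$ be the values of $\nabla_xf$, $\nabla_uf$, $\nabla g$, $\nabla_{xu}H$, $\nabla_{uu}H$ along $w^*$. Let $K_j(t)$ be the $j$-th row of $K(t)$.

**Independence.** *We have $g(x_{\rm in})<0$. For each $t$, the rows $K_j(t)B(t)$ with $g_j(x^*(t))=0$ are linearly independent.*

This is the sense in which the constraints have order one. The second variation is

$$
\mathcal B(y,v)=\int_0^1\nabla^2_{(x,u)}H(w^*)[(y,v),(y,v)]\,dt+\sum_j\int y^{\mathsf T}\nabla^2g_j(x^*)\,y\,d\lambda_j^* .
$$

**Coercivity.** *The matrix $R(t)$ is positive definite for each $t$. Moreover, $\mathcal B(y,v)>0$ whenever $0\ne v\in L^2$, $\dot y=Ay+Bv$, $y(0)=0$, and $K_jy=0$ on the support of $\lambda_j^*$ for every $j$.*

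The hypotheses of [13] imply these, after the substitution $\nu(t)=-\lambda^*([t,1])$, $\psi=p^*+K^{\mathsf T}\nu$ and an integration by parts. In [13] positivity is required on all linearized trajectories; weakened conditions of the present type are used in [22]. For the regularity assumed in Smoothness, see [16].

Put $t_i=ih$ and $x_i'=(x_{i+1}-x_i)/h$. The Euler discretization is

$$
\text{minimize }h\sum_{i=0}^{N-1}\varphi(x_i,u_i)\quad\text{subject to}\quad x_i'=f(x_i,u_i),\quad x_0=x_{\rm in},\quad g(x_{i+1})\le0\quad(0\le i<N).\tag{3}
$$

A discrete triple $w=(x,u,p)$ has components $x_0,\dots,x_N$ and $u_i,p_i$ for $0\le i<N$. A discrete multiplier has entries $\lambda_{ij}$, with $1\le i\le N$ and $1\le j\le k$. Define $F(w,\lambda)=(a,s,r)$ by

$$
\begin{aligned}
a_i&=x_i'-f(x_i,u_i),&&0\le i<N,\\
s_i&=p_{i-1}-p_i-h\nabla_xH(w_i)-\nabla g(x_i)^{\mathsf T}\lambda_i,&&1\le i\le N,\\
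r_i&=\nabla_uH(w_i),&&0\le i<N,
\end{aligned}\tag{4}
$$

where the two middle terms of $s_N$ are omitted. The Karush–Kuhn–Tucker (KKT) conditions for (3) are $x_0=x_{\rm in}$, $F(w,\lambda)=0$, and

$$
g(x_i)\le0,\qquad\lambda_i\ge0,\qquad\lambda_i^{\mathsf T}g(x_i)=0\qquad(1\le i\le N).\tag{5}
$$

For a sequence $v$ we write $\|v\|_1=h\sum|v_i|$, $\|v\|_2^2=h\sum|v_i|^2$, $\|v\|_\infty=\max|v_i|$, and $\|v\|_{BV}=\|v\|_\infty+\sum|v_{i+1}-v_i|$. Its Lipschitz constant is $\|v'\|_\infty$. For a triple, $\|w\|_\infty$ is the sum of the three norms. Sequences such as $\lambda$ and $s$ represent measures, and for them we use

$$
|\lambda|_1=\sum_i|\lambda_i|,\qquad|\lambda|_*=\max_i|\lambda_i+\dots+\lambda_N| .
$$

In discrete formulas, $w_i^*=w^*(t_i)$ and $\lambda_i^*=\lambda^*((t_{i-1},t_i])$. To allow for the terminal atom, we set $h_i=h$ for $i<N$ and $h_N=1$.

The method starts from a guess $(w^0,\lambda^0)$ with $\lambda^0\ge0$. For $\rho\ge1$, $0\le\sigma\le1$, and $0<\varepsilon\le1/\rho$, let

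$$
\Phi_{ij}(z)=(1-\sigma)\lambda^0_{ij}e^{\rho z}+\sigma h_ie^{z/\varepsilon},\qquad\Lambda(x)_{ij}=\Phi_{ij}(g_j(x_i)),\qquad T(w)=F(w,\Lambda(x)).\tag{6}
$$

In $T$, the value $x_0=x_{\rm in}$ is held fixed. The equation $T(w)=0$ is the optimality system obtained from (3) by dropping the inequalities and adding primitives of the $\Phi_{ij}$ to the cost. We first move $\sigma$ from $0$ to $1$ in $J$ steps, and then decrease $\varepsilon$:

$$
\sigma_l=\min\{l/J,1\},\qquad\log(1/\varepsilon_l)=\big(\log^2(1/\varepsilon_0)+\theta\max\{l-J,0\}\big)^{1/2}.\tag{7}
$$

Let $\Lambda_l$ and $T_l$ correspond to $(\sigma_l,\varepsilon_l)$, and let $\nabla T_l$ be the Jacobian. The iteration is

$$
w^{l+1}=w^l-\nabla T_l(w^l)^{-1}T_l(w^l),\qquad l=0,1,2,\dots\tag{8}
$$

**Theorem 2.1.** *Assume Smoothness, Independence, and Coercivity. For all small $h$, problem (3) has a strict local minimizer whose KKT pair $(w^h,\lambda^h)$ has the following property. For each $\Gamma>0$ there are positive constants $\rho,\theta,\varepsilon_0,d_0,\bar h,C$ and an integer $J$, all independent of $h$, such that if $h\le\bar h$ and*

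$$
x^0_0=x_{\rm in},\qquad\|w^0-w^*\|_\infty\le d_0,\qquad|\lambda^0-\lambda^*|_*\le d_0,\qquad0\le\lambda^0_{ij}\le\Gamma h_i,\tag{9}
$$

*then (8) is well defined and*

$$
\|w^l-w^h\|_\infty\le C\exp\big(-\tfrac13\sqrt{\theta l}\,\big)\qquad\text{for all }l\ge0.\tag{10}
$$

*Each step solves a strictly convex linear-quadratic problem without inequality constraints.*

**Theorem 2.2.** *Under the same assumptions, $\mu^*$ and $\dot u^*$ have representatives of bounded variation, and for all small $h$,*

$$
\|(x^h-x^*)'\|_{BV}+\|u^h-u^*\|_{BV}+\|p^h-p^*\|_{BV}+|\lambda^h-\lambda^*|_1\le ch\tag{11}
$$

*with $c$ independent of $h$.*

The regularity assertion is analogous to a theorem of Brezis and Kinderlehrer [8] for the scalar obstacle problem. Together, (10) and (11) give $\|w^l-w^*\|_\infty=O(h)$ after $O(\log^2N)$ steps, or $O(N\log^2N)$ operations in exact arithmetic. By (11), the solution on one fixed, sufficiently fine mesh provides a guess satisfying (9) on all finer meshes.

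**Corollary 2.3.** *Suppose in addition that $f$ is affine, $\varphi$ is a convex quadratic, and each $g_j$ is convex with locally Lipschitz second derivatives on $\mathbf R^n$. Then the guess (9) and the first $J$ steps can be replaced by damped Newton steps started from $u=0$, whose number is bounded independently of $h$. Estimate (10) holds for the subsequent iterates.*

The constants depend on the problem, and we make no attempt to compute them or to show that the exponent $2$ of the logarithm is best.

## 3. An abstract inequality

In this section $G$ is a symmetric $k\times k$ matrix with eigenvalues in $[\beta,1/\beta]$. No sign condition is placed on its off-diagonal entries.

**Lemma 3.1.** *There are a number $\kappa=\kappa(k,\beta)$ and a nonempty compact set $\mathcal C\subset\{\omega\in\mathbf R^k:|\omega|\le\kappa\}$ with the following property. If $z_j\eta_j\ge0$ for all $j$, then some maximizer $\omega$ of $z^{\mathsf T}\omega$ over $\mathcal C$ satisfies $\omega^{\mathsf T}G\eta\ge\sum_j|\eta_j|$.*

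*Proof.* Let $\mathbf e_j$ be the coordinate vectors, and let $\|\omega\|_G^2=\omega^{\mathsf T}G\omega$. For $I\subset\{1,\dots,k\}$ put

$$
P_I(\omega)=(G\omega)_I^{\mathsf T}(G_{II})^{-1}(G\omega)_I,\qquad\Delta_I(\omega)=\|\omega\|_G^2-P_I(\omega),
$$

with $P_\emptyset=0$. Then $\Delta_I(\omega)$ is the squared $G$-distance from $\omega$ to the span of $\{\mathbf e_j:j\in I\}$, and

$$
\beta|(G\omega)_I|^2\le P_I(\omega)\le|(G\omega)_I|^2/\beta .
$$

Define $b_0=0$, $b_{l+1}=b_l+(b_l/\beta+1)/\beta$, and

$$
\mathcal C=\{\omega:\Delta_I(\omega)\le b_k-b_{|I|}\ \text{ for all }I\}.
$$

This closed set contains $0$, and the case $I=\emptyset$ gives $|\omega|\le\kappa:=(b_k/\beta)^{1/2}$.

We claim that if $\omega\in\mathcal C$, $\tilde\omega=\omega+t\mathbf e_j$, and $|(G\tilde\omega)_j|=1$, then $\tilde\omega\in\mathcal C$. For $j\in I$ we have $\Delta_I(\tilde\omega)=\Delta_I(\omega)$. In particular,

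$$
\|\tilde\omega\|_G^2=\Delta_{\{j\}}(\tilde\omega)+P_{\{j\}}(\tilde\omega)\le b_k-b_1+1/\beta=b_k .
$$

Now let $j\notin I$ and $|I|=l$, and suppose that $\Delta_I(\tilde\omega)>b_k-b_l$. Then $P_I(\tilde\omega)<b_l$, so $P_{I\cup\{j\}}(\tilde\omega)\le(b_l/\beta+1)/\beta=b_{l+1}-b_l$. Hence

$$
\Delta_I(\tilde\omega)\le\|\tilde\omega\|_G^2=\Delta_{I\cup\{j\}}(\tilde\omega)+P_{I\cup\{j\}}(\tilde\omega)\le b_k-b_l .
$$

This contradiction proves the claim.

Given $z$ and $\eta$, choose $s_j\in\{-1,1\}$ with $s_jz_j\ge0$ and $s_j\eta_j\ge0$. Among the maximizers of $z^{\mathsf T}\omega$, take one that maximizes $s^{\mathsf T}\omega$. If $s_j(G\omega)_j<1$, the claim gives $\omega+ts_j\mathbf e_j\in\mathcal C$ for some $t>0$. This does not decrease $z^{\mathsf T}\omega$ and increases $s^{\mathsf T}\omega$, which is impossible. So $s_j(G\omega)_j\ge1$ for every $j$. $\square$

**Theorem 3.2.** *Suppose that for $i_0<i\le i_1$,*

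$$
z_i'-z_{i-1}'=G_i\eta_i+\chi_i,\qquad z_{ij}\eta_{ij}\ge0\ \text{ for all }j,\qquad|G_i-G|\le1/(2\kappa).\tag{12}
$$

*Then, with sums over the same range,*

$$
\sum|\eta_i|\le2\kappa\Big(|z'_{i_0}|+|z'_{i_1}|+\sum|\chi_i|\Big).
$$

*Proof.* Let $S_i=\max_{\omega\in\mathcal C}z_i^{\mathsf T}\omega$, so that $|S_i'|\le\kappa|z_i'|$. Let $\omega_i$ be given by Lemma 3.1 for $(z_i,\eta_i)$. Since $S_{i\pm1}\ge\omega_i^{\mathsf T}z_{i\pm1}$,

$$
S_i'-S_{i-1}'\ge\omega_i^{\mathsf T}(z_i'-z_{i-1}')\ge\tfrac12|\eta_i|-\kappa|\chi_i| .
$$

Summing over $i$ gives the result. $\square$

## 4. Preliminaries

From now on the three assumptions are in force, $\Gamma$ is fixed, $0\le\lambda^0_{ij}\le\Gamma h_i$, and $d=|\lambda^0-\lambda^*|_*$. The letter $c$ denotes constants that do not depend on $h$, $\sigma$, $\varepsilon$, $\theta$, $J$, or the initial guess.

For a sequence of matrices $P$, summation by parts gives

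$$
|P\eta|_*\le\|P\|_{BV}|\eta|_*.\tag{13}
$$

A sequence whose Lipschitz constant is bounded by a given number satisfies (see [13, (39)])

$$
\|v\|_\infty\le c\big(\|v\|_2+\|v\|_2^{2/3}\big).\tag{14}
$$

Integrating the state and adjoint equations over the mesh intervals, and using complementarity in (2), we find

$$
\begin{gathered}
F(w^*,\lambda^*)=(a^*,s^*,0),\qquad\|a^*\|_\infty+|s^*|_1\le ch,\\
\lambda^*_{ij}\le ch_i,\qquad|g_j(x_i^*)|\le ch\ \text{ if }\lambda_{ij}^*>0 .
\end{gathered}\tag{15}
$$

Let $G(t)=KBR^{-1}B^{\mathsf T}K^{\mathsf T}$. By Independence, $G(t)-\operatorname{diag}g(x^*(t))$ is positive definite on $[0,1]$. We can therefore fix $\gamma>0$ and $\beta>0$ such that $g_j(x_{\rm in})<-\gamma$ for all $j$, and

$$
\hat G(t)=G(t)+D(t),\qquad D(t)=\operatorname{diag}\big(\max\{-g_j(x^*(t))-\gamma,0\}\big),\tag{16}
$$

has its eigenvalues in $[\beta,1/\beta]$. Both $G$ and $D$ are Lipschitz continuous. Call an index $(i,j)$ *remote* if $g_j(x_i^*)<-\gamma$, and let $\eta^{\rm r}$ be the restriction of $\eta$ to the remote indices. Then $\sum_i|D(t_i)\eta_i|\le c|\eta^{\rm r}|_1$.

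**Lemma 4.1.** *There are $\rho\ge1$ and $\alpha>0$ such that, whenever $\dot y=Ay+Bv$ and $y(0)=0$,*

$$
\mathcal B(y,v)+\frac\rho2\sum_j\int(K_jy)^2d\lambda_j^*\ge2\alpha\|v\|_{L^2}^2.\tag{17}
$$

*Proof.* Otherwise (17) fails with $\rho=l$ and $\alpha=1/l$ at some $v_l$ of norm one. Along a subsequence, $v_l\rightharpoonup v$ in $L^2$ and $y_l\to y$ uniformly. Since $\mathcal B(y_l,v_l)$ is bounded, $K_jy=0$ on the support of $\lambda_j^*$. Weak lower semicontinuity gives $\mathcal B(y,v)\le0$, so $v=0$ by Coercivity. But then $\liminf\mathcal B(y_l,v_l)=\liminf\int v_l^{\mathsf T}Rv_l\,dt>0$, a contradiction. $\square$

This fixes $\rho$ in (6). If $\|x-x^*\|_\infty$ is small enough, then

$$
\rho\,|g(x_i)-g(x_i^*)|\le\tfrac12\ \text{ for all }i,\qquad g_j(x_i)\le-\gamma/2\ \text{ for remote }(i,j).\tag{18}
$$

The radii $\delta$, $\delta_0$, $\delta_1$ below are always small enough for (18). In that case,

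$$
\sum_{\rm remote}\Big(\lambda_{ij}^*+\Phi_{ij}(g_j(x_i))+\frac{d\Phi_{ij}}{dz}(g_j(x_i))\Big)\le c(d+\varepsilon+h).\tag{19}
$$

Indeed, $\gamma\sum_{\rm remote}\lambda_{ij}^0\le-\sum_ig(x_i^*)^{\mathsf T}\lambda_i^0\le c(d+h)$ by (13) and (15). The same holds for $\lambda^*$, and $(1+1/\varepsilon)e^{-\gamma/(2\varepsilon)}\le c\varepsilon$.

A pair $(w,\lambda)$ is called *$(\xi,\delta)$-regular* if $x$, $x'$, $u$, $p$ have Lipschitz constants at most $\xi$, and

$$
h\le\delta,\qquad\|w-w^*\|_\infty\le\delta,\qquad|\lambda-\lambda^*|_*\le\delta,\qquad0\le\lambda_{ij}\le\xi h_i .
$$

Such pairs form a convex set. In Sections 5 and 6, $\xi$ is arbitrary but fixed, and $\delta$ is sufficiently small depending on $\xi$. Constants may depend on $\xi$, but not on $\delta$.

## 5. The linearized problem

Consider the Jacobian of $F$ at a regular pair, or its average over a segment joining two regular pairs. It maps $(y,v,q,\eta)$ to $(a,s,r)$ according to

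$$
y_i'-A_iy_i-B_iv_i=a_i,\tag{20}
$$

$$
q_{i-1}-q_i-h(A_i^{\mathsf T}q_i+M_iv_i)-h_iQ_iy_i-K_i^{\mathsf T}\eta_i=s_i,\tag{21}
$$

$$
R_iv_i+M_i^{\mathsf T}y_i+B_i^{\mathsf T}q_i=r_i.\tag{22}
$$

The index ranges are those of (4), and the terms in $q_N$ and $v_N$ are omitted. Here $K_i$ is the (averaged) matrix $\nabla g(x_i)$. The matrix $h_iQ_i$ is the average of $h\nabla_{xx}H(w_i)+\sum_j\lambda_{ij}\nabla^2g_j(x_i)$, without the first term when $i=N$.

By regularity, $Q_i$ is bounded, and the sequences $A_i,B_i,M_i,R_i,R_i^{-1},K_i,K_i'$ are bounded and Lipschitz, uniformly in $h$. Moreover, $A_i,B_i,M_i,R_i,K_i$ are within $c\delta$ of $A(t_i),\dots,K(t_i)$.

We always write $z_i=K_iy_i$. The difference of two regular pairs solves (20)–(22), with $(a,s,r)$ the difference of their residuals. In that case $z_i$ is exactly the difference of the values of $g$.

Let

$$
\mathcal B_h(y,v)=\sum_{i=1}^Nh_iy_i^{\mathsf T}Q_iy_i+h\sum_{i=0}^{N-1}\big(2y_i^{\mathsf T}M_iv_i+v_i^{\mathsf T}R_iv_i\big),
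$$

and use the same symbol for the associated symmetric bilinear form. Take a second solution of (20)–(22), marked by tildes, with $\tilde y_0=0$. Multiply (21) by $\tilde y_i$, sum by parts, and use (20) for $\tilde y$ and (22) for $q$. The result is

$$
\mathcal B_h((y,v),(\tilde y,\tilde v))+\sum\eta_i^{\mathsf T}\tilde z_i=h\sum(q_i^{\mathsf T}\tilde a_i+\tilde v_i^{\mathsf T}r_i)-\sum\tilde y_i^{\mathsf T}s_i.\tag{23}
$$

**Lemma 5.1.** *If (20) holds, $y_0=0$, and $|\hat\lambda-\lambda^*|_*\le\delta$, then*

$$
\mathcal B_h(y,v)+\frac\rho2\sum\hat\lambda_{ij}z_{ij}^2\ge\alpha\|v\|_2^2-c\|a\|_1^2.\tag{24}
$$

*Proof.* Extend $v$ as a step function, and let $Y$ solve $\dot Y=AY+Bv$, $Y(0)=0$. Gronwall's inequality gives $\|y\|_{BV}\le c(\|v\|_2+\|a\|_1)$ and

$$
|Y(t)-y_i|\le c(\sqrt\delta\,\|v\|_2+\|a\|_1)\qquad\text{for }|t-t_i|\le h .
$$

By (13), replacing $\hat\lambda$ and the multipliers inside $Q$ by $\lambda^*$ changes the left side of (24) by at most $c\delta\|y\|_{BV}^2$. Consequently, the left sides of (24) and of (17) at $(Y,v)$ differ by at most

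$$
c(\sqrt\delta\,\|v\|_2+\|a\|_1)(\|v\|_2+\|a\|_1).
$$

For small $\delta$, this yields (24). $\square$

Following [13], we introduce transformed multipliers. For $0\le i<N$ put

$$
\nu_i=\eta_{i+1}+\dots+\eta_N,\qquad\psi_i=q_i-K_{i+1}^{\mathsf T}\nu_i,\qquad G_i=K_{i+1}B_iR_i^{-1}B_i^{\mathsf T}K_{i+1}^{\mathsf T}.
$$

Since $z_i'=K_{i+1}y_i'+K_i'y_i$, equations (20) and (22) give

$$
\begin{gathered}
z_i'=-G_i\nu_i+e_i,\\
e_i=(K_{i+1}A_i+K_i')y_i+K_{i+1}a_i+K_{i+1}B_iR_i^{-1}(r_i-M_i^{\mathsf T}y_i-B_i^{\mathsf T}\psi_i).
\end{gathered}\tag{25}
$$

Lower order terms will be measured by

$$
\Theta=|y_0|+\|v\|_1+\|a\|_1+\|r\|_1+|s|_1+|\eta^{\rm r}|_1 .
$$

**Lemma 5.2.** *Every solution of (20)–(22) satisfies*

$$
\|y\|_{BV}+\|\psi\|_{BV}+\|\nu\|_1\le c\Theta,\tag{26}
$$

$$
|\nu_i|\le c(|G_i\nu_i|+\Theta),\qquad|q_i|\le c(|v_i|+|r_i|+\Theta).\tag{27}
$$

*Proof.* The bound for $y$ follows from (20). By (21), $\psi_{N-1}=Q_Ny_N+s_N$, and for $0<i<N$,

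$$
\psi_{i-1}-\psi_i=h\big(A_i^{\mathsf T}q_i+M_iv_i+Q_iy_i+(K_i')^{\mathsf T}\nu_i\big)+s_i .
$$

Put $X_i=h\sum_{i<l<N}(|\nu_l|+|\psi_l|)$. Then $|\psi_i|\le c(\Theta+X_i)$. Next, with $D_i=D(t_i)$,

$$
D_i\nu_i=\sum_{l>i}\big(D_l\eta_l-hD'_{l-1}\nu_{l-1}\big).
$$

The matrices $G_i+D_i$ are uniformly positive definite by (16). Absorbing the term $hD_i'\nu_i$, we obtain $|\nu_i|\le c(|G_i\nu_i|+\Theta+X_i)$. Finally, (22) gives $|G_i\nu_i|\le c(|v_i|+|r_i|+|y_i|+|\psi_i|)$. Together these bounds give

$$
|\nu_i|+|\psi_i|\le c(|v_i|+|r_i|+\Theta+X_i).
$$

Gronwall's inequality, applied backward in $i$, yields $X_i\le c\Theta$. All the assertions follow. $\square$

Suppose that $y_0=0$, and let $E=\|a\|_2+\|r\|_2+|s|_1$. We use (23) with the two solutions equal, bound its left side from below by (24), and bound its right side by Lemma 5.2. For $|\hat\lambda-\lambda^*|_*\le\delta$, this gives

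$$
\alpha\|v\|_2^2+\sum\Big(\eta_{ij}z_{ij}-\frac\rho2\hat\lambda_{ij}z_{ij}^2\Big)\le cE\big(\|v\|_2+E+|\eta^{\rm r}|_1\big).\tag{28}
$$

**Proposition 5.3.** *If a solution of (20)–(22) has $\eta_{ij}z_{ij}\ge0$ for all $i$ and $j$, then*

$$
|\eta|_1+\|q\|_{BV}+\|v\|_{BV}+\|y'\|_{BV}\le c\big(\Theta+\|a\|_{BV}+\|r\|_{BV}\big).\tag{29}
$$

*Proof.* Let $\bar\Theta$ be the sum in parentheses. By (25) and (26), $\|e\|_{BV}+\|z'\|_1\le c\bar\Theta$. Set $z_{N+1}=z_N$, so that $z_N'=0$. Taking differences in (25), we get for $1\le i\le N$

$$
z_i'-z_{i-1}'=G_{i-1}\eta_i-(G_i-G_{i-1})\nu_i+e_i-e_{i-1},
$$

where the terms in $\nu_N$ and $e_N$ are omitted. Hence

$$
z_i'-z_{i-1}'=\hat G(t_i)\eta_i+\chi_i,\qquad|\chi|_1\le c\delta|\eta|_1+c\bar\Theta .
$$

Fix an integer $n_0$ so large that all indices with $t_i\le1/n_0$ are remote, and that $\hat G$ varies by at most $1/(2\kappa)$ over intervals of length $2/n_0$. If $h\le1/(2n_0)$, then for each $b=1,\dots,n_0$ there is an index $i_b$ with

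$$
(b-1)/n_0\le t_{i_b}<b/n_0,\qquad|z'_{i_b}|\le2n_0\|z'\|_1 .
$$

Put $i_{n_0+1}=N$, and apply Theorem 3.2 on each range $i_b<i\le i_{b+1}$ with the matrix $\hat G(t_{i_b})$. The remaining indices $i\le i_1$ are remote. Adding the estimates gives $|\eta|_1\le c\bar\Theta+c\delta|\eta|_1$, so $|\eta|_1\le c\bar\Theta$.

This bounds $\|\nu\|_{BV}$, and hence $\|q\|_{BV}$ by (26). The bounds for $v$ and $y'$ follow from (22) and (20). $\square$

By duality we now obtain the maximum norm estimate on which the method depends. Consider weights satisfying

$$
W_{ij}\ge\rho\hat\lambda_{ij}\ge0,\qquad|\hat\lambda-\lambda^*|_*\le\delta,\qquad\sum_{\rm remote}W_{ij}\le1.\tag{30}
$$

At the other indices, the weights are subject to no upper bound and no smoothness condition. Write $(Wb)_{ij}=W_{ij}b_{ij}$ and $\|b\|_W^2=\sum W_{ij}b_{ij}^2$.

**Proposition 5.4.** *If (30) holds, then for all $a,s,r,b$ the system (20)–(22), with $y_0=0$ and $\eta=W(z+b)$, has a unique solution. With $c$ independent of $W$,*

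$$
\Theta\le c(E+\|b\|_W),\tag{31}
$$

$$
\|y\|_\infty\le c\big(\|b\|_\infty+\|a\|_1+\|r\|_1+|s|_1\big).\tag{32}
$$

*Proof.* The sum in (28) is at least $\frac14\|z\|_W^2-\|b\|_W^2$. By the Cauchy–Schwarz inequality, $|\eta^{\rm r}|_1\le\|z\|_W+\|b\|_W$. So (28) gives $\|v\|_2+\|z\|_W\le c(E+\|b\|_W)$, and (31) follows. By (31) and Lemma 5.2, the homogeneous system has only the zero solution. Since the system is square, it is uniquely solvable.

Fix an index $i_0\ge1$ and a unit vector $\mathbf e$. Let the tilde solution have $\tilde s_{i_0}=\mathbf e$, with all other data zero. Then $\tilde\Theta\le c$ by (31), and $\tilde\eta=W\tilde z$ satisfies the sign condition. Proposition 5.3 and (26) give

$$
|\tilde\eta|_1+\|\tilde y\|_\infty+\|\tilde v\|_\infty+\|\tilde q\|_\infty\le c .
$$

Subtract from (23) the same identity with the two solutions interchanged. Since $\sum\eta_i^{\mathsf T}\tilde z_i-\sum\tilde\eta_i^{\mathsf T}z_i=\sum\tilde\eta_i^{\mathsf T}b_i$, we find

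$$
\mathbf e^{\mathsf T}y_{i_0}=\sum\tilde\eta_i^{\mathsf T}b_i+h\sum(\tilde q_i^{\mathsf T}a_i-\tilde v_i^{\mathsf T}r_i)+\sum\tilde y_i^{\mathsf T}s_i .
$$

This implies (32). $\square$

**Corollary 5.5.** *Let two regular pairs satisfy (5) and have the same initial state. If $(y,v,q,\eta)$ is their difference and $(a,s,r)$ is the difference of their residuals, then*

$$
|\eta|_1+\|q\|_{BV}+\|v\|_{BV}+\|y'\|_{BV}\le c\big(\|a\|_{BV}+\|r\|_{BV}+|s|_1\big).
$$

*In particular, (3) has at most one regular KKT pair.*

*Proof.* Let $\lambda$ and $\hat\lambda$ be the two multipliers. By (5) and (18), $\eta^{\rm r}=0$ and

$$
\eta_{ij}z_{ij}=(\lambda_{ij}+\hat\lambda_{ij})|z_{ij}|\ge\rho\hat\lambda_{ij}z_{ij}^2 .
$$

Thus (28) gives $\Theta\le cE$, and Proposition 5.3 applies. $\square$

## 6. Deviation from linearity

For an increment $\zeta=(y,v,q)$ with $y_0=0$, define

$$
\|\zeta\|_\varepsilon=\frac{\|y\|_\infty}\varepsilon+\frac{\|v\|_\infty+\|q\|_\infty}{\sqrt\varepsilon},\qquad\text{so that}\qquad\varepsilon\|\zeta\|_\varepsilon\le\|\zeta\|_\infty\le\sqrt\varepsilon\,\|\zeta\|_\varepsilon.\tag{33}
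$$

We show that in this norm Newton's method has a radius of convergence independent of both $h$ and $\varepsilon$.

Assume that $d,\varepsilon\le\delta$. Call $\bar w$ a *base point* for $T$ if $\bar x_0=x_{\rm in}$ and $(\bar w,\Lambda(\bar x))$ is $(\xi,\delta)$-regular. Let $W_{ij}$ be the derivative of $\Phi_{ij}$ at $g_j(\bar x_i)$. Then

$$
\rho\Lambda(\bar x)_{ij}\le W_{ij}\le\Lambda(\bar x)_{ij}/\varepsilon\le\xi h_i/\varepsilon,
$$

and (30) holds by (19). The equation $\nabla T(\bar w)\zeta=(a,s+K^{\mathsf T}Wb,r)$ is precisely the system of Proposition 5.4. In particular, $\nabla T(\bar w)$ is invertible.

**Lemma 6.1.** *If $\bar w$ is a base point and $\nabla T(\bar w)\zeta=(a,s+K^{\mathsf T}Wb,r)$, then*

$$
\|\zeta\|_\varepsilon\le\frac c\varepsilon\big(\|a\|_\infty+\|r\|_\infty+|s|_1+\|b\|_\infty\big).
$$

*Proof.* By homogeneity we may assume that the sum in parentheses equals $\varepsilon$. Then (32) gives $\|y\|_\infty+\|z\|_\infty\le c\varepsilon$. From $W_{ij}\le\xi h_i/\varepsilon$ we get $|\eta_i|\le ch_i$ and $\|b\|_W\le c\sqrt\varepsilon$. So $(G_i\nu_i)_{0\le i<N}$ has Lipschitz constant at most $c$, and by (31), (26), and (25),

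$$
\Theta+\|\psi\|_\infty+\|e\|_\infty\le c\sqrt\varepsilon .
$$

Average (25) over $n_1=\lceil\sqrt\varepsilon/h\rceil$ consecutive indices that include $i$. This gives

$$
|G_i\nu_i|\le\frac{2\|z\|_\infty}{n_1h}+\|e\|_\infty+c(n_1-1)h\le c\sqrt\varepsilon .
$$

By (27), $\|\nu\|_\infty\le c\sqrt\varepsilon$. The same bound follows for $q$, and then for $v$ by (22). $\square$

**Lemma 6.2.** *There is a constant $C_1\ge1$ such that, at every base point and in the operator norm induced by (33),*

$$
\big\|\nabla T(\bar w)^{-1}\big(\nabla T(w)-\nabla T(\bar w)\big)\big\|\le C_1\|w-\bar w\|_\varepsilon\qquad\text{if }\|w-\bar w\|_\varepsilon\le1.\tag{34}
$$

*Proof.* Let $\tau=\|w-\bar w\|_\varepsilon$ and $\|\zeta\|_\varepsilon=1$. In $(\nabla T(w)-\nabla T(\bar w))\zeta$, the terms arising from $f$ and $H$ are bounded by $c\|w-\bar w\|_\infty\|\zeta\|_\infty\le c\tau\varepsilon$ in the norms of Lemma 6.1.

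Let $\check K$ and $\check W$ be the values of $K$ and $W$ at $w$. The penalty contributes

$$
-\sum_j\Lambda(x)_{ij}\nabla^2g_j(x_i)y_i-(\check K^{\mathsf T}\check W\check Ky)_i
$$

to the second component of $\nabla T(w)\zeta$. The exponentials in (6) have nonnegative coefficients and rates at most $1/\varepsilon$, and $\|x-\bar x\|_\infty\le\tau\varepsilon$. Hence, entry by entry,

$$
|\Lambda(x)-\Lambda(\bar x)|\le c\tau\Lambda(\bar x),\qquad|\check W-W|\le c\tau W .
$$

Since $\|y\|_\infty\le\varepsilon$, the term containing $\nabla^2g_j$ changes by at most $c\tau\varepsilon$ in $|\cdot|_1$. For the other term, write

$$
\check K^{\mathsf T}\check W\check Ky-K^{\mathsf T}WKy=(\check K-K)^{\mathsf T}\check W\check Ky+K^{\mathsf T}(\check W\check Ky-WKy).
$$

The first summand has $|\cdot|_1$ norm at most $c(\tau\varepsilon)\varepsilon^{-1}\varepsilon$. The second has the form $K^{\mathsf T}Wb$ with $\|b\|_\infty\le c\tau\varepsilon$. Now apply Lemma 6.1. $\square$

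**Corollary 6.3.** *Let $\bar w$ be a base point.*

(i) *If $\tau=\|\nabla T(\bar w)^{-1}T(\bar w)\|_\varepsilon\le1/(4C_1)$, then $T$ has a zero $w$ with $\|w-\bar w\|_\varepsilon\le2\tau$.*

(ii) *If $T(\bar w)=0$ and $\|w-\bar w\|_\varepsilon\le1/(2C_1)$, then the Newton step from $w$ solves a strictly convex linear-quadratic problem, and its result $w^+$ satisfies $\|w^+-\bar w\|_\varepsilon\le3C_1\|w-\bar w\|_\varepsilon^2$.*

*Proof.* For (i), by (34) the map $w\mapsto w-\nabla T(\bar w)^{-1}T(w)$ has Lipschitz constant at most $1/2$ on the ball of radius $2\tau$ about $\bar w$, and it maps this ball into itself.

For (ii), (34) shows that $\nabla T$ is invertible on the segment from $\bar w$ to $w$, with $\|\nabla T(w)^{-1}\nabla T(\bar w)\|\le2$. The estimate then follows from

$$
w^+-\bar w=\nabla T(w)^{-1}\int_0^1\big[\nabla T(w)-\nabla T(\bar w+t(w-\bar w))\big](w-\bar w)\,dt .
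$$

The Jacobian $\nabla T$ is, up to signs and scaling of its rows, the KKT matrix of a linear-quadratic problem. At $\bar w$ its reduced Hessian is $\mathcal B_h+\|z\|_W^2$, which is positive definite by (24). The reduced Hessian stays nonsingular along the segment, so it is positive definite at $w$. $\square$

## 7. Regularity of the penalized solutions

We next show that the zeros of $T$ near $w^*$ are base points. The first lemma is a penalized counterpart of [13, Lemma 8.1].

**Lemma 7.1.** *There are $\delta_0>0$ and $\xi_0$, depending only on the problem and $\Gamma$, with the following property. If $T(w)=0$ and $h,\|w-w^*\|_\infty\le\delta_0$, then $\Lambda(x)_{ij}\le\xi_0h_i$, and $x,x',u,p$ have Lipschitz constants at most $\xi_0$.*

*Proof.* Put $\mu_{ij}=\sigma e^{g_j(x_i)/\varepsilon}$ for $0\le i\le N$. By (18), $\Lambda(x)_i=h_i(\mu_i+O(1))$, and $\mu_{ij}\le1$ at remote indices. The state equation bounds $x'$. For $0<i<N$, the adjoint equation and the difference of two consecutive equations $\nabla_uH=0$ give

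$$
\begin{aligned}
p_{i-1}-p_i&=h\nabla g(x_i)^{\mathsf T}\mu_i+O(h),\\
u_i-u_{i-1}&=h\tilde R^{-1}\tilde B^{\mathsf T}\nabla g(x_i)^{\mathsf T}\mu_i+O(h).
\end{aligned}\tag{35}
$$

Here $\tilde R$ and $\tilde B$ are mean values within $c\delta_0$ of $R(t_i)$ and $B(t_i)$. It therefore suffices to bound $\mu$.

Choose $i$ to maximize $\sum_j\mu_{ij}$. If $i=0$, the maximum is at most $k$. If $0<i<N$, convexity of the exponential gives

$$
0\ge\varepsilon\sum_j(\mu_{i\pm1,j}-\mu_{ij})\ge\mu_i^{\mathsf T}\big(g(x_{i\pm1})-g(x_i)\big).
$$

On the other hand, Taylor expansion, the state equation, and (35) yield

$$
g(x_{i+1})-2g(x_i)+g(x_{i-1})=h^2\big(\tilde G\mu_i+O(1)\big),\qquad|\tilde G-G(t_i)|\le c\delta_0 .
$$

It follows that $\mu_i^{\mathsf T}G(t_i)\mu_i\le c|\mu_i|+c\delta_0|\mu_i|^2$. The same inequality holds if $i=N$, because $\nabla g(x_N)^{\mathsf T}\Lambda(x)_N=p_{N-1}$ is bounded.

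Since $\mu_i^{\mathsf T}D(t_i)\mu_i\le c|\mu_i|$, (16) now gives $\beta|\mu_i|^2\le c|\mu_i|+c\delta_0|\mu_i|^2$. For small $\delta_0$, this bounds $|\mu_i|$. $\square$

Enlarge $\xi_0$ so that it exceeds $\Gamma$, the number $\Gamma^*=\|\mu^*\|_{L^\infty}+|\lambda^*(\{1\})|+1$, and the Lipschitz constants of $x^*,\dot x^*,u^*,p^*$. From now on $\xi=\xi_0+1$, and $\delta$ is fixed so that Sections 5 and 6 apply.

**Lemma 7.2.** *There is $\delta_1\in(0,\delta]$ such that if $T(w)=0$ and $d,\varepsilon,h,\|w-w^*\|_\infty\le\delta_1$, then $(w,\Lambda(x))$ is $(\xi_0,\delta/2)$-regular, and*

$$
\|w-w^*\|_\infty+|\Lambda(x)-\lambda^*|_*\le c(d+\varepsilon+h)^{1/3}.\tag{36}
$$

*Proof.* Put $(y,v,q)=w-w^*$, $\eta=\Lambda(x)-\lambda^*$, and $\tau=d+\varepsilon+h$. Subtract the two adjoint equations and sum. By (15) and Lemma 7.1, the sequence $K(t_i)^{\mathsf T}\eta_i$ has $|\cdot|_*$ norm at most $c(\|w-w^*\|_\infty+h)$. By (19), $|\eta^{\rm r}|_1\le c\tau$. With all matrices evaluated at $t_i$, we have

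$$
\eta_i=\hat G^{-1}KBR^{-1}B^{\mathsf T}(K^{\mathsf T}\eta_i)+\hat G^{-1}D\eta_i .
$$

Therefore (13) gives

$$
|\eta|_*\le c(\|w-w^*\|_\infty+\tau).\tag{37}
$$

Together with Lemma 7.1, this proves regularity when $\delta_1$ is small.

We may now apply Section 5 to the difference of $(w,\Lambda(x))$ and $(w^*,\lambda^*)$. Write $g_{ij}=g_j(x_i)$, so that $z_{ij}=g_{ij}-g_j(x_i^*)\ge g_{ij}$. By (15), $z_{ij}=g_{ij}+O(h)$ when $\lambda_{ij}^*>0$. We estimate separately the contributions of the two terms in (6), omitting the indices $ij$.

The sequence $e^{\rho g}z$ has uniformly bounded $BV$ norm, and $\rho|z|\le1/2$. So (13) gives

$$
\sum(\lambda^0e^{\rho g}-\lambda^*)z\ge\sum\lambda^*(e^{\rho z}-1)z-c\tau\ge\frac\rho2\sum\lambda^*z^2-c\tau .
$$

For the second term we use the inequality

$$
(e^{g/\varepsilon}-\mu)g\ge\mu|g|-(1+\mu^2)\varepsilon\qquad(g\in\mathbf R,\ \mu\ge0).
$$

For $g\le0$ it follows from $ge^{g/\varepsilon}\ge-\varepsilon$, and for $g>0$ from $g(g/\varepsilon-2\mu)\ge-\mu^2\varepsilon$. Taking $\mu=\lambda_{ij}^*/h_i$, we obtain

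$$
\sum(h_ie^{g/\varepsilon}-\lambda^*)z\ge\sum\lambda^*|z|-c\tau\ge\frac\rho2\sum\lambda^*z^2-c\tau .
$$

Combining the two estimates with weights $1-\sigma$ and $\sigma$ gives $\sum\eta z\ge\frac\rho2\sum\lambda^*z^2-c\tau$.

By (23) and (15), $\mathcal B_h(y,v)+\sum\eta z\le ch$. Hence (24), with $\hat\lambda=\lambda^*$, gives $\|v\|_2^2\le c\tau$. Lemma 5.2 then gives $\|y\|_\infty+\|q\|_2\le c\sqrt\tau$. Since $v$ and $q$ are uniformly Lipschitz, (14) and (37) imply (36). $\square$

## 8. Proof of Theorem 2.1

We may assume that $\Gamma\ge\Gamma^*$ and that $\xi_0$ is nondecreasing in $\Gamma$. Put $\vartheta=1/(12C_1)$. The remaining parameters are chosen in the following order.

1. We take $\theta\le1/2$ small, as required below.
2. We take $\varepsilon_0\le\min\{\theta,1/\rho,1/e,\delta_1\}$ so small that $\sqrt{\varepsilon_0}\le\delta_1$ and that the right side of (36) is at most $\delta_1/2$ when $d,\varepsilon,h\le\varepsilon_0$.
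3. We take $J\ge(2\Gamma+e^{1/\varepsilon_0})/(\theta\varepsilon_0)$.
4. We take $d_0$ and $\bar h$ to be sufficiently small multiples of $\varepsilon_0$.

With $L_l=\log(1/\varepsilon_l)\ge1$, (7) gives $L_{l+1}(L_{l+1}-L_l)\le\theta$. In particular, $\varepsilon_l\le2\varepsilon_{l+1}$.

*The path.* We construct zeros $\bar w^l$ of $T_l$ such that

$$
\|\bar w^l-w^*\|_\infty\le\delta_1/2,\qquad\|\bar w^0-w^*\|_{\varepsilon_0}\le\vartheta/2,\qquad\|\bar w^{l+1}-\bar w^l\|_{\varepsilon_{l+1}}\le\vartheta/2.\tag{38}
$$

Since $\sigma_0=0$, (13) and (15) give $|\Lambda_0(x^*)-\lambda^*|_*\le c(d+h)$. So $w^*$ is a base point for $T_0$, and $T_0(w^*)=(a^*,s,0)$ with $|s|_*\le c(d+h)$. Let $S_i=s_{i+1}+\dots+s_N$. By (20)–(22),

$$
T_0(w^*)=\nabla T_0(w^*)(0,0,S)+(a^*,hA^{\mathsf T}S,-B^{\mathsf T}S).
$$

Lemma 6.1 gives $\|\nabla T_0(w^*)^{-1}T_0(w^*)\|_{\varepsilon_0}\le c(d+h)/\varepsilon_0\le\vartheta/4$. Corollary 6.3(i) now provides $\bar w^0$, and the first bound in (38) follows from (33).

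Suppose that $\bar w^l$ has been constructed. By Lemma 7.2, $(\bar w^l,\Lambda_l(\bar x^l))$ is $(\xi_0,\delta/2)$-regular. Write $\varepsilon=\varepsilon_{l+1}$ and $L=L_{l+1}$. Let $W$ be the weights of $T_{l+1}$ at $\bar w^l$, and let $\pi=\Lambda_{l+1}(\bar x^l)-\Lambda_l(\bar x^l)$. We claim that

$$
|\pi_{ij}|\le c\theta h_i,\qquad\pi=Wb+\chi,\qquad\|b\|_\infty\le c\theta\varepsilon,\qquad|\chi_{ij}|\le\theta\varepsilon h_i.\tag{39}
$$

For $l<J$, this holds with $b=0$, by (18) and the choice of $J$.

For $l\ge J$, put $g=g_j(\bar x_i^l)$, so that $\pi_{ij}=h_i(e^{g/\varepsilon}-e^{g/\varepsilon_l})$. Regularity gives $e^{g/\varepsilon_l}\le\xi_0$, and hence $g\le c\varepsilon$. If $g<-4\varepsilon L$, both exponentials are at most $\varepsilon^2\le\theta\varepsilon$, and we assign this entry to $\chi$. Otherwise $|g|\le c\varepsilon L$, and

$$
\Big|\frac g\varepsilon-\frac g{\varepsilon_l}\Big|\le cL\Big(1-\frac\varepsilon{\varepsilon_l}\Big)\le cL(L-L_l)\le c\theta .
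$$

Since $W_{ij}=h_ie^{g/\varepsilon}/\varepsilon$, we may then take $b_{ij}=\varepsilon(1-e^{g/\varepsilon_l-g/\varepsilon})$. This proves (39).

For small $\theta$, (39) shows that $\bar w^l$ is a base point for $T_{l+1}$. Since $T_{l+1}(\bar w^l)=(0,-K^{\mathsf T}\pi,0)$, Lemma 6.1 gives

$$
\|\nabla T_{l+1}(\bar w^l)^{-1}T_{l+1}(\bar w^l)\|_\varepsilon\le c\theta\le\vartheta/4 .
$$

Corollary 6.3(i) provides $\bar w^{l+1}$ satisfying the last bound in (38). By (33), it lies within $\delta_1$ of $w^*$, and hence within $\delta_1/2$ by (36). The induction is complete.

*The iterates.* We show that $\|w^l-\bar w^l\|_{\varepsilon_l}\le\vartheta$ for all $l$. For $l=0$, this follows from (9) and (38), provided $d_0\le\vartheta\varepsilon_0/2$. If it holds for $l$, then Corollary 6.3(ii) shows that the step is well defined and solves a strictly convex problem, and that

$$
\|w^{l+1}-\bar w^l\|_{\varepsilon_l}\le3C_1\vartheta^2=\vartheta/4 .
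$$

Passing to the norm $\|\cdot\|_{\varepsilon_{l+1}}$ costs at most a factor of two, and (38) completes the step.

By (33) and (38), $\bar w^l$ converges to some $\bar w$. Since $\varepsilon_l\le\exp(\sqrt{\theta J}-\sqrt{\theta l}\,)$,

$$
\|w^l-\bar w\|_\infty\le\vartheta\sum_{i\ge l}\sqrt{\varepsilon_i}\le C\exp\big(-\tfrac13\sqrt{\theta l}\,\big),
$$

where $C$ depends only on $\theta$ and $J$.

*The limit.* Let $\bar\lambda$ be a cluster point of the bounded sequence $\Lambda_l(\bar x^l)$. Then $(\bar w,\bar\lambda)$ is $(\xi_0,\delta/2)$-regular and $F(\bar w,\bar\lambda)=0$. For $l\ge J$ we have $g_j(\bar x_i^l)\le c\varepsilon_l$, so $\bar x$ is feasible. If $g_j(\bar x_i)<0$, then $\bar\lambda_{ij}=0$ by (6). Thus $(\bar w,\bar\lambda)$ is a KKT pair, and (36) gives

$$
\|\bar w-w^*\|_\infty+|\bar\lambda-\lambda^*|_*\le c(d+h)^{1/3}.\tag{40}
$$

By (24) with $\hat\lambda=\bar\lambda$, the Hessian of the Lagrangian is positive on all nonzero linearized trajectories with $z_{ij}=0$ whenever $\bar\lambda_{ij}>0$. The second-order sufficient condition of nonlinear programming shows that $(\bar x,\bar u)$ is a strict local minimizer of (3).

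Define $(w^h,\lambda^h)$ as the pair obtained with $\Gamma=\Gamma^*$ from the guess $(w^*,\lambda^*)$. By (40) with $d=0$, it is regular for the constants belonging to any given $\Gamma$, once $h$ is small enough. Corollary 5.5 then shows that every guess satisfying (9) leads to $\bar w=w^h$. This proves (10). $\square$

*Proof of Corollary 2.3.* Eliminate the state, and consider

$$
P(u)=h\sum_i\varphi(x_i,u_i)+\varepsilon_0\sum_{i,j}h_ie^{g_j(x_i)/\varepsilon_0}.
$$

The penalty is convex. Completing the square in $\varphi$ shows that the Hessian of $P$ is bounded below by a positive multiple of $\|v+R^{-1}M^{\mathsf T}y\|_2^2$. By Gronwall's inequality, this dominates a positive multiple of $\|v\|_2^2$. Since $\|y\|_\infty\le c\|v\|_2$, the Hessian is also bounded and Lipschitz on $\|\cdot\|_2$-bounded sets. These constants depend on $\varepsilon_0$, but not on $h$.

The unique minimizer of $P$ is the control $\bar u^J$ constructed above, and $P(0)-P(\bar u^J)$ is bounded uniformly in $h$. For a strongly convex function with bounded Lipschitz Hessian on the initial level set, Newton's method with backtracking attains a prescribed accuracy in a number of steps that depends only on these constants, the initial gap, the line search parameters, and the accuracy [7, §9.5.3].

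From the resulting $u$, compute $x$ and $p$ by the state and adjoint equations in $T_J=0$, and then recompute $u$ from $\nabla_uH=0$. The triple obtained is within $c(\varepsilon_0)\|u-\bar u^J\|_2$ of $\bar w^J$ in the maximum norm, where $u$ is the control before recomputation. An accuracy independent of $h$ therefore gives a point $w^J$ with $\|w^J-\bar w^J\|_{\varepsilon_0}\le\vartheta$, and the induction for the iterates can start at $l=J$. $\square$

## 9. Proof of Theorem 2.2

We first compare $(w,\lambda)=(w^h,\lambda^h)$ with its translate by one mesh interval. Put

$$
x_{-1}=x_0-hf(x_0,u_0),\qquad u_{-1}=u_0,\qquad p_{-1}=p_0,\qquad\lambda_0=0 .
$$

Define $\hat w$ by shifting each component, $\hat w_i=w_{i-1}$. Let $\hat\lambda_i=\lambda_{i-1}$ for $i<N$, and $\hat\lambda_N=\lambda_N$. For small $h$, the pair $(\hat w,\hat\lambda)$ is regular. Its residual vanishes except for the entries $a_0$, $r_0$, $s_1$, $s_N$, each of which is $O(h)$.

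The difference of the two pairs has $\eta_N=0$ and $\eta^{\rm r}=0$. By (5) and $g(x_0)<0$, it satisfies $\eta_{ij}z_{ij}\ge0$. The Lipschitz bounds give $\Theta\le ch$. Proposition 5.3, which does not require $y_0=0$, now yields

$$
\sum_{i=1}^{N-1}|\lambda_i^h-\lambda_{i-1}^h|\le ch .
$$

Consider the step functions equal to $\lambda_i^h/h$ on $(t_{i-1},t_i]$ for $i<N$, and to zero on the last interval. They are uniformly bounded and have uniformly bounded variation. By (40) with $d=0$, they converge to $\mu^*$ in the sense of distributions on $(0,1)$. Hence $\mu^*$ has a representative of bounded variation, which we take to be right continuous. By (2), $\dot p^*$ has bounded variation. So do

$$
\dot u^*=-R^{-1}(M^{\mathsf T}\dot x^*+B^{\mathsf T}\dot p^*)\qquad\text{and}\qquad\ddot x^*=A\dot x^*+B\dot u^* .
$$

Now set $\lambda_i^\sharp=h\mu^*(t_i)$ for $i<N$, and $\lambda_N^\sharp=\lambda^*(\{1\})$. Then $|\lambda^\sharp-\lambda^*|_1\le ch$. Since $\mu_j^*$ vanishes on the open set where $g_j(x^*)<0$, the regular pair $(w^*,\lambda^\sharp)$ satisfies (5) exactly. Its residual has $r=0$, $|s|_1\le ch$, and

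$$
a_i=\int_0^h(1-t/h)\,\ddot x^*(t_i+t)\,dt .
$$

The bounded variation of $\ddot x^*$ gives $\|a\|_{BV}\le ch$. Corollary 5.5, applied to $(w^h,\lambda^h)$ and $(w^*,\lambda^\sharp)$, proves (11). $\square$

## 10. Two examples

The first example shows how much degeneracy the hypotheses permit. Let $\chi,\mu\ge0$ be smooth functions with $\chi\mu=0$ and $\chi(0)>0$, and consider

$$
\text{minimize }\int_0^1\big(\tfrac12u^2-\mu(t)x\big)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0,\quad x(t)\le\chi(t).
$$

The solution is $x^*=u^*=0$, with multiplier $\mu\,dt$, and all three assumptions hold. The contact set is the zero set of $\chi$, which can be any compact subset of $(0,1]$. The multiplier may vanish on part or all of it.

The second example shows where the order of the constraint enters. Minimize $\frac12\int u^2dt$ subject to $\ddot x=u$, zero initial data, and $x\le\chi$, where $\chi=0$ on $[1/4,1]$. Smoothness and Coercivity hold with $\lambda^*=0$, but the constraint has order two.

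In the system of Proposition 5.4, let $W$ vanish except at two adjacent nodes $i_0$ and $i_0+1$ near $N/2$, and take $b_{i_0}=0$ and $b_{i_0+1}=-1$. As the two weights tend to infinity, $z_{i_0}\to0$ and $z_{i_0+1}\to1$. Since $z$ is affine from $i_0$ on, $z_N\to N-i_0$. Thus (32) fails, and the proof above does not extend to constraints of higher order. We leave open whether some other Newton method satisfies a bound like (10) for such constraints, or in the presence of control constraints.
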